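# Exact Termination of Symmetry Preserving Matrix Scaling in the ∞-Norm Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaling algorithm of Ruiz, analysed by Knight, Ruiz and Uçar, repeatedly divides each entry of a matrix by the square roots of its row and column norms. We ask when it terminates in exact arithmetic, and which of the many ∞-norm equilibrations it selects. In a $p$-norm with $p$ finite, it terminates within one step or never. In the ∞-norm, every run reaches in finitely many steps an iterate from which the limit can be read off in closed form. Nevertheless, it is PSPACE-hard to decide whether the algorithm terminates, whether a given entry tends to one, and whether a symmetric 0/1 matrix $\mathbf B$ is recovered from $\mathbf{DBD}$. This holds even when $\mathbf D$ has rational diagonal entries in $[0.99,1]$. When the nonzeros are powers of two, specified by their exponents, the three problems are PSPACE-complete.

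**Key-words:** Matrix scaling, equilibration, finite termination, computational complexity

## 1 Introduction

Let $\mathbf A=\mathbf A^{(0)}$ be a real $m\times n$ matrix with no zero row or column. We study the iteration

$$a_{ij}^{(k+1)}=\frac{a_{ij}^{(k)}}{\sqrt{r_i^{(k)}c_j^{(k)}}},\tag{1}$$

where $r_i^{(k)}$ and $c_j^{(k)}$ are the norms of row $i$ and column $j$ of $\mathbf A^{(k)}$. Arithmetic is exact, and the norm is the ∞-norm unless we say otherwise. The iteration *terminates* if all row and column norms of some iterate equal one.

The method is due to Ruiz [9], and is used in solvers such as MUMPS and OSQP [6, 12]. Knight, Ruiz and Uçar [6] prove that the norms tend to one at the asymptotic rate $1/2$. They observe that one step suffices when each diagonal entry is largest in modulus in its row and column, and they give a $2\times2$ matrix on which the iteration runs forever. It is natural to ask what separates the runs that stop from those that do not.

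A related question concerns the limit $\widehat{\mathbf A}$. In the 1-norm, a matrix has at most one equilibrated diagonal equivalent [11]. In the ∞-norm it can have a continuum of them, and some are easy to compute [3, 8]. The one selected by (1) respects transposition and permutations, so one might hope to describe it without running the iteration, for instance as the solution of a tractable optimization problem. Even the simplest case is unclear. A 0/1 matrix is already equilibrated: if we spoil it by a diagonal scaling, does (1) restore it?

We show that these questions are decidable for rational input, by a closed formula for the limit that becomes valid after finitely many steps. Our main result is that they are PSPACE-hard. Thus, unless P = PSPACE, no polynomial time method can tell which entries of $\widehat{\mathbf A}$ equal one, although the iteration approaches $\widehat{\mathbf A}$ by about one bit per step.

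Section 2 gives the formula for the limit and settles termination in the other norms. Section 3 reviews related work and proves the hardness theorem, and Section 4 concludes. Appendix A contains the part of the reduction that does not involve matrices.

## 2 The exact iteration

Signs play no role in (1), and a run on $\mathbf A$ is equivalent to a run on $\begin{pmatrix}\mathbf 0&\mathbf A\\ \mathbf A^T&\mathbf 0\end{pmatrix}$. In the proofs we therefore take $\mathbf A$ symmetric and nonnegative. We write $i\sim j$ when $a_{ij}>0$, which defines a graph in which loops are allowed.

### 2.1 A subtractive form

For $i\sim j$, set

$$s_{ij}(k)=-2^k\log_2a_{ij}^{(k)},\qquad u_i(k)=\min_{j\sim i}s_{ij}(k)=-2^k\log_2r_i^{(k)}.$$

The factor $2^k$ cancels the known rate of convergence, and (1) becomes

$$s_{ij}(k+1)=\bigl(s_{ij}(k)-u_i(k)\bigr)+\bigl(s_{ij}(k)-u_j(k)\bigr).\tag{2}$$

All $s_{ij}(k)$ are nonnegative for $k\ge1$, and also for $k=0$ if no entry of $\mathbf A$ exceeds one. The following observations apply to such $k$.

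Call $j$ a *nearest neighbour* of $i$ at time $k$ if $s_{ij}(k)=u_i(k)$. In that case

$$0\le u_i(k+1)\le s_{ij}(k+1)=u_i(k)-u_j(k).\tag{3}$$

Hence $u_i$ is nonincreasing. Call $i$ *finished* once $u_i=0$. By (3), vertices that are nearest neighbours of each other are finished at the next time. The iteration terminates exactly when every vertex eventually finishes.

### 2.2 A closed form for the limit

**Theorem 1.** *For every $\mathbf A$ there is a $k\ge1$ such that*

$$|a_{ij}^{(k)}|\le r_i^{(k)}c_j^{(k)}\quad\text{for all } i,j.\tag{4}$$

*From any such $k$ onwards, each step replaces every row and column norm by its square root, and*

$$\hat a_{ij}=\frac{a_{ij}^{(k)}}{r_i^{(k)}c_j^{(k)}}.\tag{5}$$

*In particular, the iteration terminates if and only if it has done so by step $k$.*

*Proof.* Put $g_{ij}=s_{ij}-u_i-u_j$, so that (4) says that $g_{ij}(k)\ge0$ on every edge. By (2), a step that leaves $u$ unchanged doubles $g$.

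Choose $k_0\ge1$ from which the set $U$ of unfinished vertices is constant. If $U$ is empty, then (4) holds at $k_0$. Otherwise, let $\mu(k)=\min_{i\in U}u_i(k)$ for $k\ge k_0$. A vertex $i$ attaining this minimum has no nearest neighbour in $U$, since (3) would then finish it. Therefore $\mu(k)$ is the minimum of $s_{ij}(k)$ over the edges with $i\in U$ and $j\notin U$. On these edges,

$$s_{ij}(k+1)=2s_{ij}(k)-u_i(k)\ge s_{ij}(k),\tag{6}$$

so $\mu(k)\ge\mu(k_0)>0$.

Whenever a vertex $i\in U$ has a nearest neighbour in $U$, (3) lowers $u_i$ by at least $\mu(k_0)$. This can happen only finitely often. Afterwards each $u_i$ is nondecreasing by (6), and hence constant. Each $g_{ij}$ then doubles forever while satisfying $g_{ij}\ge-u_j$, which forces $g_{ij}\ge0$. This proves (4).

Now suppose that $g(k)\ge0$, with $k\ge1$. No $s_{ij}$ decreases in the next step, because $s_{ij}(k+1)=s_{ij}(k)+g_{ij}(k)$. If $j$ is a nearest neighbour of $i$, then $g_{ij}(k)=-u_j(k)\le0$, so $g_{ij}(k)=0$ and $s_{ij}$ is unchanged. Thus $u(k+1)=u(k)$ and $g(k+1)=2g(k)\geq 0$. By induction $u$ is constant and

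$$s_{ij}(k+t)=u_i(k)+u_j(k)+2^tg_{ij}(k).$$

Dividing by $2^{k+t}$ and letting $t\to\infty$ gives (5). □

The number of steps cannot be bounded in terms of the dimension. For $0<\alpha<1$ and an integer $N\ge1$, induction gives

$$\mathbf A=\begin{pmatrix}1&0\\ \alpha&\alpha^N\end{pmatrix},\qquad \mathbf A^{(k)}=\begin{pmatrix}1&0\\ \alpha^{1/2^k}&\alpha^{(N-k)/2^k}\end{pmatrix}\quad(0\le k\le N).$$

This run terminates after exactly $N$ steps.

### 2.3 Comparison with other norms

No such example exists in a $p$-norm with $p$ finite.

**Theorem 2.** *In the $p$-norm, $1\le p<\infty$, the iteration terminates if and only if $r_i^{(0)}=c_j^{(0)}$ whenever $a_{ij}\ne0$. It then does so within one step.*

*Proof.* Taking entrywise $p$th powers, as in [6, 8], reduces the claim to $p=1$. Connected components evolve independently, so we may assume that $\mathbf A$ is symmetric, nonnegative and irreducible. The condition then says that all row sums are equal, in which case one step suffices.

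Conversely, suppose that $\mathbf A^{(k+1)}$ has equal row sums. The vector of ones is a positive eigenvector of $\mathbf A^{(k+1)}$, and by (1) so is $\bigl(\sqrt{r_i^{(k)}}\bigr)_i$. They are proportional by the Perron–Frobenius theorem, so $\mathbf A^{(k)}$ has equal row sums. Descending to $k=0$ completes the proof. □

## 3 Complexity in the ∞-norm

### 3.1 Background

The closest earlier work concerns the Sinkhorn–Knopp algorithm in the 1-norm. Nathanson [7] studied its finite termination and asked whether the length of a terminating run is bounded in each dimension. Cohen and Nathanson [4] proved that it is at most two scalings. Theorem 2 is the counterpart of their result for (1). Schulman and Sinclair [10] analyse a different ∞-norm method, Osborne's balancing by diagonal similarity, and determine when its limit is independent of the order of the updates. We know of no earlier treatment of exact termination for (1) beyond the observations in [6, 9].

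The outcome of an algorithm can be much harder to predict than its problem is to solve. Fearnley and Savani [5] prove PSPACE-completeness results of this kind for the simplex method, and Balaji et al. [1] prove EXPTIME-completeness for value iteration at a prescribed horizon. Our questions prescribe no horizon, and concern a method that converges rapidly on every input. The difficulty is that a vertex can do only one thing: subtract the minimum of its neighbours. We have to build clocks, memory and Boolean gates from this operation. We borrow from Bennett [2] the idea of erasing a stored bit by computing it again. Large offsets, which we use to orient the edges, serve a different purpose in [1].

### 3.2 The main result

We consider three decision problems.

- **Termination:** given $\mathbf A$, does (1) terminate?
- **Entry:** given $\mathbf A$, $i$ and $j$, is $|\hat a_{ij}|=1$?
- **Recovery:** given a symmetric 0/1 matrix $\mathbf B$ with no zero row and a positive diagonal matrix $\mathbf D$, does (1) converge to $\mathbf B$ from $\mathbf A=\mathbf{DBD}$?

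**Theorem 3.**

1. *If the nonzeros of the input are powers of two, with exponents written in binary, then the three problems are PSPACE-complete.*
2. *For rational input in the usual binary encoding, they are decidable and PSPACE-hard.*

*In both cases hardness holds for matrices $\mathbf{DBD}$ as above, and in the second case the diagonal of $\mathbf D$ can be restricted to dyadic rationals in $[0.99,1]$. Termination and Entry are also PSPACE-hard for symmetric rational matrices with all entries in $[1/2,1]$.*

We first describe the iteration on these matrices. If $\mathbf D=\operatorname{diag}(2^{-y_i(0)})$ with $y(0)\ge0$, then (2) gives $s_{ij}(t)=y_i(t)+y_j(t)$, where

$$y_i(t+1)=y_i(t)-\min_{j\sim i}y_j(t)=2y_i(t)-u_i(t).\tag{7}$$

We call $y_i$ the *value* of $i$. The nearest neighbours of $i$ are its neighbours of least value. By (7), $2^{-t}y_i(t)$ is nonincreasing, and the value of a finished vertex doubles at every step.

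We use a directed version of (7). A *network* has nodes in layers $0,\dots,L$. Layer 0 consists of one node $z$, with signal $f_z\equiv0$. A node $v$ in layer $\ell\ge1$ has an initial value $f_v(0)$ and a nonempty set of parents in layer $\ell-1$. Its *signal* satisfies

$$f_v(t+1)=f_v(t)-\min_{v'\text{ parent of }v}f_{v'}(t).\tag{8}$$

Deciding the truth of a quantified Boolean formula $\Phi$ in prenex conjunctive normal form is PSPACE-complete [13]. Theorem 4 in Appendix A constructs from $\Phi$, in polynomial time, a network with integer initial values and $L\ge2$, a node $o$ in layer $L$, and an integer $T\ge16$ in binary, such that

$$f_o(T)=1\ \text{ if $\Phi$ is true},\qquad f_o(T)=-1\ \text{ if $\Phi$ is false}.\tag{9}$$

Section 3.3 makes (7) follow this network up to time $T$. Sections 3.4 and 3.5 make the sign in (9) decide the eventual behaviour of the run. Section 3.6 completes the proof of Theorem 3.

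### 3.3 Embedding a network in a matrix

Set

$$H=4^{L+1}T,\qquad F=\bigl(1+\max_v|f_v(0)|\bigr)(H+1)^L,\qquad K=100(H+F),\qquad \varepsilon=\tfrac14(H+1)^{-L},$$

and $H_\ell=4^{-\ell}H$. Define offsets by $b_0\equiv0$ and

$$b_\ell(t)=\sum_{i=0}^{\ell-1}(-1)^i\binom ti K^{\ell-i}\qquad(1\le\ell\le L).$$

Then $b_\ell(0)=K^\ell$ and $b_\ell(t+1)=b_\ell(t)-b_{\ell-1}(t)$. By induction on $\ell$, we have $K^\ell-HK^{\ell-1}\le b_\ell(t)\le K^\ell$ for $t\le H$. Let $W=b_L(T)$, which is an even integer.

Form an undirected graph by joining each node to its parents and putting a loop at $z$. Add three vertices $w,q,q'$ and the edges $zw$, $wq$, $wq'$, $qq'$ and $oq'$. We regard $w$ as belonging to layer $L$, with parent $z$. The starting values are

$$y_z(0)=0,\qquad y_w(0)=W,\qquad y_q(0)=y_{q'}(0)=\bigl(T+\tfrac32\bigr)W,$$

and $y_v(0)=K^\ell+f_v(0)$ for a network node $v$ in layer $\ell\ge1$. Call the vertices introduced so far, other than $z,q,q'$, *inner*. We complete the graph in two ways.

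- In $G_1$, each inner vertex receives a loop.
- In $G_2$, the vertex $q$ receives a loop, and each inner vertex $v$ is joined to a new leaf $\bar v$. If $v$ is in layer $\ell$, then $y_{\bar v}(0)=H_\ell K^\ell$.

To cover rational input, we allow each starting value to be perturbed by at most $\varepsilon$, provided that $y_z(0)=0$ and $y_q(0)=y_{q'}(0)$ still hold. Let $\omega=y_w(0)$, and let $\tilde f$ be the signals generated by the perturbed initial values $y_v(0)-K^\ell$.

By (8) and induction on $\ell$, changing the initial values of a network by at most $\delta$ changes the signals in layer $\ell$ at time $t$ by at most $\delta(t+1)^\ell$. Comparing $\tilde f$ with $f$ and with the zero signals gives $|\tilde f_v(t)-f_v(t)|\le1/4$ and $|\tilde f_v(t)|\le F$ for $t\le H$. Hence, in layer $\ell\geq1$,

$$0.99K^\ell\le b_\ell(t)+\tilde f_v(t)\le1.01K^\ell\qquad(t\le H).\tag{10}$$

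The same bounds hold for $\omega$, with $\ell=L$.

**Lemma 1.** *In both graphs, for $t\le T+1$, all values are nonnegative, $y_z(t)=0$, $y_w(t)=\omega$, and $y_v(t)=b_\ell(t)+\tilde f_v(t)$ for each network node $v$ in layer $\ell$. At time $T+2$,*

$$(y_q,y_{q'})=(-\Delta,\Delta)\ \text{ in }G_1,\qquad (y_q,y_{q'})=(0,\Delta)\ \text{ in }G_2,$$

*where $\Delta=0$ if $\Phi$ is true and $\Delta>0$ if $\Phi$ is false.*

*Proof.* Let $t\le T$. Assume that the formulas hold up to time $t$, and that $y_q(t)=y_{q'}(t)=y_q(0)-t\omega$. This common value is at least $\frac32W-1>\omega$. A leaf attached in layer $\ell$ has value at least $(H_\ell-1.01t)K^\ell-1>K^\ell$, since $H_\ell\ge4T$. All values are therefore nonnegative, so $z$ and $w$ subtract zero.

For a network node in layer $\ell\ge1$, the parents have values at most $1.01K^{\ell-1}$, and all other neighbours have values at least $0.99K^\ell$. The node subtracts the minimum over its parents, which proves its formula at time $t+1$.

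The vertex $q$ subtracts $\omega$, and $q'$ subtracts $\min(\omega,y_o(t))$. If $t<T$, then

$$y_o(t)\ge W+b_{L-1}(T-1)-F\ge W+0.99K-F>\omega,$$

so the induction continues. At $t=T$ we obtain

$$|y_q(T+1)-W/2|\le1,\qquad y_{q'}(T+1)=y_q(T+1)+\Delta,$$

where $\Delta=\max\{0,\ \omega-W-\tilde f_o(T)\}$. By (9), $\Delta=0$ if $\Phi$ is true, and $0<\Delta<2$ otherwise.

At time $T+1$, the values of $q$ and $q'$ are positive and smaller than those of $w$ and $o$. So $q'$ subtracts $y_q$, while $q$ subtracts $y_{q'}$ in $G_1$ and its own value in $G_2$. □

### 3.4 The limit

**Lemma 2.** *Let $\mathbf B$ be the adjacency matrix of $G_1$. If $\Phi$ is true, then $\widehat{\mathbf A}=\mathbf B$. If $\Phi$ is false, then $\hat a_{ww}<1=b_{ww}$.*

*Proof.* By (7), a vertex with a loop never has a negative value, and only $q$ and $q'$ have no loop. If $\Delta=0$, these two adjacent vertices have value zero at time $T+2$, and so they keep it. All values remain nonnegative, and are therefore nonincreasing and bounded. Thus $2^{-t}s_{ij}(t)\to0$ on every edge, which means that $\widehat{\mathbf A}=\mathbf B$.

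If $\Delta>0$, we use $y_w+y_q=s_{wq}\ge0$ and the monotonicity of $2^{-t}y_q(t)$. For $t\ge T+2$ they give

$$2^{-t}y_w(t)\ge-2^{-t}y_q(t)\ge2^{-T-2}\Delta.$$

Hence $\log_2\hat a_{ww}\le-2^{-T-1}\Delta<0$. □

### 3.5 Termination

The leaves of $G_2$ act as timers. They finish the layers one after another, starting with the last.

**Lemma 3.** *On $G_2$, the iteration terminates if and only if $\Phi$ is true.*

*Proof.* Let $t^*$ be the first time at which an inner vertex of some layer $\ell$ has value below $0.9K^\ell$, with $t^*=\infty$ if this never happens. Lemma 1 gives $t^*\ge T+2$.

Before $t^*$, the vertex $z$ keeps the value zero, and $(y_q,y_{q'})$ stays at $(0,\Delta)$ from time $T+2$ on. So only leaves can have negative values before $t^*$.

For an inner vertex $v$ in layer $\ell$, let $t_v$ be the first time before $t^*$ at which $\bar v$ is a nearest neighbour of $v$, with $t_v=\infty$ if there is none. Until then $v$ subtracts nonnegative numbers, so

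$$y_v(t)\le1.01K^\ell\qquad\text{for }t\le\min(t_v,t^*).\tag{11}$$

We claim that $t_v>H_\ell/2$, and argue by induction on $\ell$. Since $2H_\ell=H_{\ell-1}/2$, the induction hypothesis and (11) give

$$y_{v'}(t)\le1.01K^{\ell-1}\qquad\text{for each parent $v'$ of $v$, when } t\le2H_\ell\text{ and }t<t^*.\tag{12}$$

If the parent is $z$, then (12) holds trivially. Were $t_v\le H_\ell/2$, then (11) would give

$$y_{\bar v}(t_v)\ge(H_\ell-1.01t_v)K^\ell-1>K^\ell.$$

By (12), $\bar v$ could not be a nearest neighbour of $v$ at that time. This proves the claim, and (12) holds for all inner vertices.

Before $t^*$, the leaf $\bar v$ loses at least $0.9K^\ell$ per step. If $2H_\ell<t^*$, its value at time $2H_\ell$ is negative, and so $t_v\le2H_\ell$. Consequently, every $t<t^*$ with $t\le t_v$ satisfies $t\le2H_\ell$. By (12), the total loss of $v$ over these steps is at most

$$1.01(2H_\ell+1)K^{\ell-1}\le0.01K^\ell.$$

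At time $t_v$, the vertices $v$ and $\bar v$ are nearest neighbours of each other. Both are finished at time $t_v+1$, and from then on $y_v$ doubles. If $t^*$ were finite, every inner vertex would thus have $y_v(t^*)\ge0.98K^\ell$, which is a contradiction.

Hence $t^*=\infty$, and every inner vertex finishes together with its leaf. The vertices $z$ and $q$ finish too, since they have loops and reach the value zero. Finally, $u_{q'}(t)=\Delta$ for all $t\ge T+2$. The iteration therefore terminates exactly when $\Delta=0$. □

### 3.6 Encodings and upper bounds

*Proof of Theorem 3.* The two graphs and their unperturbed starting values $y_i$ are computable in polynomial time, and these values are nonnegative integers. With $\mathbf D=\operatorname{diag}(2^{-y_i})$, Lemmas 2 and 3 give the hardness claims in part 1.

For part 2, let $Y=\max_iy_i$, let $\delta$ be the largest power of two with $\delta Y^2\le\varepsilon$, and set $d_i=1-\delta y_i$. These are dyadic rationals in $[0.99,1]$ of polynomial length, and

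$$0\le-\delta^{-1}\ln d_i-y_i\le\delta Y^2\le\varepsilon.$$

Moreover, $d_z=1$ and $d_q=d_{q'}$. The vector $(-\log_2d_i)_i$ is therefore a positive multiple of an allowed perturbation of $(y_i)_i$. By (7), multiplying $y(0)$ by a positive constant raises all entries of all iterates to that power, which changes none of the three answers. So Lemmas 2 and 3 apply to $\mathbf D=\operatorname{diag}(d_i)$.

For this matrix $\mathbf{DBD}$ we have $u_i(t)\le u_i(0)<1/2$. If we replace its zeros by $1/2$, each new edge starts with $s_{ij}=1$. By (2) it keeps $s_{ij}\ge1$, so it never affects a row or column norm. This proves the claim about entries in $[1/2,1]$.

We turn to the upper bounds. For rational input, the moduli of the entries of $\mathbf A^{(k)}$ are $2^k$-th roots of computable rationals, so (4) can be tested exactly. We iterate until it holds. Theorem 1 then answers all three questions.

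Finally, suppose that the nonzeros of $\mathbf A$ are powers of two with exponents in $[-M,M]$, where $M\ge1$. All $s_{ij}(k)$ are integers, and $0\le s_{ij}(1)\le4M$. Hence $u_i(k)\le4M$ for all $k\ge1$. Once $s_{ij}>8M$, (2) shows that it stays so, never attains a minimum, and has $g_{ij}>0$. Such an edge can be replaced by a flag.

The run can thus be followed until (4) holds, storing $O(\log(2M))$ bits per nonzero. At that point, termination is equivalent to $u=0$, and $|\hat a_{ij}|=1$ is equivalent to $i\sim j$ and $g_{ij}=0$. All three problems are in PSPACE. □

## 4 Conclusion

Exact termination of (1) is decided by one pass over the matrix in every finite $p$-norm, and is PSPACE-hard to decide in the ∞-norm. The ∞-norm limit has a closed form after finitely many steps, but identifying its unit entries is PSPACE-hard as well. Unless NP = PSPACE, none of our three properties has certificates that can be checked in polynomial time.

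These results concern exact arithmetic and do not affect the use of the algorithm with a tolerance. Indeed, summing (2) shows that for $k\ge1$ and $a_{ij}\ne0$,

$$0\le\log_2\bigl(\hat a_{ij}/a_{ij}^{(k)}\bigr)\le2^{-k}\bigl(u_i(1)+u_j(1)\bigr).$$

For general rational input we have proved decidability and hardness. Whether the problems then belong to PSPACE remains open.

## A Evaluating quantified formulas with networks

**Theorem 4.** *From a quantified Boolean formula $\Phi$ in prenex conjunctive normal form, one can construct in polynomial time a network with integer initial values and $L\ge2$, a node $o$ in layer $L$, and an integer $T\ge16$, such that (9) holds.*

We use four elementary operations freely. Separate networks can be joined at $z$. Multiplying all initial values by a positive number multiplies all signals by that number. A copy of a node, with the same parents and another initial value, has the same signal up to an additive constant. A chain of zero signals provides any constant signal in any positive layer.

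### A.1 Clocks

Let $T=2^\nu$. Throughout, signals are specified for $0\le t<T$ only. A *class* is a residue class modulo a divisor of $T$. A *clock* is an integer valued function $\psi$ such that $\psi(t)-\psi(t+1)$ is an integer combination $\gamma(t)$ of indicators of classes. It is described by $\psi(0)$ and this combination. Indicators of classes and the binary digits of $t$ are clocks with at most two terms, and integer combinations of clocks are clocks.

**Lemma 4.** *Given a clock $\psi$ and $\ell\ge4\nu$, one can construct a network with integer initial values in which a node of layer $\ell$ has signal $\psi$. The time required is polynomial in $\ell$ and the length of the description of $\psi$.*

*Proof.* A set of nodes in one layer *marks* a class $C$ with *gap* $\eta>0$ if the minimum $\phi$ of their signals is zero on $C$ and at least $\eta$ elsewhere. We use three constructions.

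*Starting.* For $0\le a<T$, the signals $2$, $-2(t-a)-1$ and $(t-a)^2$ form a chain in layers 1, 2 and 3. The last one marks $a\bmod T$ with gap 1.

*Advancing by one layer.* Suppose that $C=a\bmod\tau$ is marked with gap $\eta$, where $\tau\ge2$. Let $\sigma(t)\in\{0,\dots,\tau-1\}$ be the residue of $a-t$. Copy the marking nodes, lower the copies by $\eta-\eta/\tau$, and add a node with constant signal $\eta/\tau$. The minimum of these new nodes is

$$\min(\phi(t),\eta)-\eta+\frac\eta\tau=\frac\eta\tau\bigl(1-\tau\mathbf 1_C(t)\bigr)=\frac\eta\tau\bigl(\sigma(t)-\sigma(t+1)\bigr).$$

A child of these nodes can therefore be given the signal $(\eta/\tau)\sigma$. It marks $C$ with gap $\eta/\tau$.

*Shifting by a quarter period, in two layers.* Let $\tau\ge4$, and first advance as above. For an integer $0\le\theta\le\tau-1$, the mean of $\min(\sigma,\theta)$ over a period is

$$\mu(\theta)=\theta-\frac{\theta(\theta+1)}{2\tau}.$$

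It increases from $0$ to $(\tau-1)/2>\tau/4$ in steps smaller than one. By bisection we find a $\theta$ with $\tau/4<\mu(\theta)<\tau/4+1$. Then $\theta\ge\tau/4+1$.

A lowered copy of $(\eta/\tau)\sigma$ and a constant node together have minimum

$$\frac\eta\tau\bigl(\min(\sigma(t),\theta)-\mu(\theta)\bigr).$$

This has mean zero, so their child has period $\tau$. Since $\tau\mu(\theta)$ is an integer, the child falls by at least $\eta/\tau^2$ in each step with $\sigma(t)>\tau/4$, and rises by at least $\eta/\tau^2$ in every other step. As $\sigma$ counts downwards, the child is smallest exactly when $\sigma(t)=\tau/4$. We choose its initial value so that this minimum is zero, which requires summing a bounded number of arithmetic progressions. It marks $(a-\tau/4)\bmod\tau$ with gap $\eta/\tau^2$.

We can now halve any period $\tau\ge4$ in four layers. Starting from one marker of $a\bmod\tau$, shift twice and, in parallel, advance four times. The two resulting nodes together mark $a\bmod(\tau/2)$. After at most $\nu-1$ halvings and some further advances, any class with $\tau\ge2$ is marked in layer $\ell-1$. A zero signal marks the class with $\tau=1$. Each layer adds a bounded number of nodes and divides the gap by a power of two not exceeding $T$. So the network has $O(\ell)$ nodes, whose initial values are dyadic rationals with $O(\ell\nu)$ bits.

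Suppose now that $\gamma$ has $s$ terms. Start from the class of all integers, and split a class into its two halves whenever it properly contains a class occurring in $\gamma$. Any two classes are nested or disjoint, so this yields a partition into at most $s\nu+1$ classes, on each of which $\gamma$ is constant.

Mark each part $C$ in layer $\ell-1$ by a separate network. Scale that network by a power of two so that its initial values are integers and its gap is at least $\max\gamma-\min\gamma$. Then raise its marking nodes by the value of $\gamma$ on $C$. The minimum over all these nodes is $\gamma(t)$, so their common child with initial value $\psi(0)$ has signal $\psi$. □

### A.2 Storing and erasing bits

*Proof of Theorem 4.* Write the quantifier-free part $\varphi$ of $\Phi$ as a complete binary tree of NAND gates, with literals at the leaves and depth $h=O(\log|\varphi|)$. To do so, pad $\varphi$ by repetition to a complete AND/OR tree, and replace each gate by two levels of NAND gates, repeating subtrees. After inserting dummy variables and renumbering,

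$$\Phi=\exists x_d\,\forall x_{d-1}\cdots\exists x_{h+2}\,\forall x_{h+1}\ \varphi(x_{h+1},\dots,x_d).$$

Let $\lambda_\xi$ be the literal at the leaf $\xi\in\{0,1\}^h$, where the first coordinate of $\xi$ is the branching nearest the leaves. Define

$$V_0=\lambda_{(x_1,\dots,x_h)},\qquad V_j=1-V_{j-1}|_{x_j=0}\cdot V_{j-1}|_{x_j=1}\quad(1\le j\le d).$$

Then $V_h=\varphi$. Two levels of NAND gates form an OR of ANDs, so $V_d$ is the truth value of $\Phi$.

*The schedule.* Put $P_j=16\cdot4^j$ and $T=P_d=2^\nu$. At time $t$, assign $x_j=\lfloor t/P_{j-1}\rfloor\bmod2$. Each $x_j$ is a binary digit of $t$, so each $\lambda_\xi$ is a clock.

A *$j$-block* is an interval $[iP_j,(i+1)P_j)$. It consists of four $(j-1)$-blocks, numbered 0 to 3. On these, $V_{j-1}$ takes values $X,Y,X,Y$, and $V_j=1-XY$ on the whole $j$-block. *Slots* 0, 1 and 2 of a $j$-block are the times at offsets $P_j/2$, $P_j/2+1$ and $P_j/2+2$.

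A set of nodes in one layer *carries* $V_j$ if the minimum $\beta$ of their signals has two properties.

- Outside the slots of the $j$-blocks, $\beta\ge1$.
- In each $j$-block, the values $\beta_0,\beta_1,\beta_2$ at the slots lie in $\{0,1\}$ and satisfy $\beta_0=1-V_j$ and $\beta_1+\beta_2=V_j$.

We construct a set carrying $V_j$ in layer $4\nu+j$, by induction on $j$. Square brackets denote indicators.

*The leaves.* Let $\chi_{\xi,s}$ indicate the times at which $(x_1,\dots,x_h)=\xi$ and $t\equiv8+s\pmod{16}$. It has period $P_h$, which is polynomially bounded, so it is a clock with a polynomial description. Use Lemma 4 to place in layer $4\nu$ the clocks

$$2-\lambda_\xi-\chi_{\xi,0},\qquad 1+\lambda_\xi-\chi_{\xi,1}\qquad(\xi\in\{0,1\}^h),$$

together with $1-[t\equiv10\bmod16]$. Their minimum is $1-V_0$, $V_0$ and $0$ at the three slots, and at least one elsewhere. So they carry $V_0$.

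*The inductive step.* Suppose that a set with minimum $\beta$ carries $V_{j-1}$. We construct four nodes, indexed by $a\in\{0,1,2,3\}$. Set

$$S_0=\{0,1\},\qquad S_1=\{0\},\qquad S_2=\{2\},\qquad S_3=\{1\}.$$

Let $\kappa_a$ be zero at the slots $s\in S_a$ of each $j$-block, and one at all other times. Put $m_a=aP_{j-1}+P_{j-1}/2$ and $a'=(a+2)\bmod4$. With congruences taken modulo $P_j$, define the clock

$$\psi_a(t)=\kappa_a(t)-\kappa_a(t+1)-[t\equiv m_a-1]+[t\equiv m_a]+[t\equiv m_{a'}+1]+[t\equiv m_{a'}+2].$$

Modulo $P_{j-1}$, the difference $\kappa_a(t)-\kappa_a(t+1)$ is supported in $\{-1,0,1,2\}$. The four brackets are supported at the four residues $P_{j-1}/2+\{-1,0,1,2\}$. These two sets are disjoint because $P_{j-1}\ge16$.

Hence $\psi_a\le1$ at all times. At the slots of the $(j-1)$-blocks, $\psi_a$ equals one at the times in the last three brackets and zero otherwise. It follows that $\min(\beta,\psi_a)$ equals $\beta$ at the times in those three brackets, and equals $\psi_a$ at all other times.

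Let $v_a$ have as parents the nodes carrying $V_{j-1}$ and a node with signal $\psi_a$, supplied by Lemma 4. By (8), its signal is $\kappa_a+Z_a$, where $Z_a$ changes only as follows in each $j$-block.

- In sub-block $a$, it gains $1$ and then loses $\beta_0$, for a net gain of $V_{j-1}$.
- In sub-block $a'$, it loses $\beta_1$ and then $\beta_2$, for a net loss of $V_{j-1}$.

The value of $V_{j-1}$ is the same in these two sub-blocks, so $Z_a$ returns to its initial value after each $j$-block. Choose $Z_0(0)=Z_1(0)=0$ and $Z_2(0)=Z_3(0)=1$. For $a=0,1$ the gain comes first, and for $a=2,3$ the loss is at most the initial value. Thus $Z_a\ge0$ at all times.

The slots of a $j$-block come after the changes in sub-blocks 0 and 1, and before those in sub-blocks 2 and 3. At these slots,

$$(Z_0,Z_1,Z_2,Z_3)=(X,\ Y,\ 1-X,\ 1-Y).$$

A signal $\kappa_a+Z_a$ is at least one whenever $\kappa_a=1$. So the minimum of the four signals is at least one outside the slots, and at the three slots it equals

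$$\min(X,Y),\qquad\min(X,1-Y),\qquad1-X.$$

The first is $XY=1-V_j$, and the other two add up to $1-XY=V_j$. Thus $v_0,\dots,v_3$ carry $V_j$.

*The output.* Let $o$ have as parents the nodes carrying $V_d$ and a node with the clock $[t\equiv T/2\bmod T]$. Their minimum is $1-V_d$ at time $T/2$, and zero at every other time before $T$. Double all initial values, and then set $f_o(0)=1$. This gives $f_o(T)=2V_d-1$, which is (9).

Besides $4d+1$ individual nodes, the construction uses $2^{h+1}+4d+2$ clocks. Each has a polynomial description and lies in a layer of index $O(d)$. By Lemma 4, the whole network is built in polynomial time. □
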